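# The Exact Exponent of Piecewise Convex Relaxations for Linear Programs with Several Additional Smooth Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs with additional constraints $\eta=F(\xi)$, where $F$ is a fixed $C^\infty$ map from a box in $\mathbb R^n$ to $\mathbb R^p$. A piecewise convex relaxation covers the graph of $F$ by convex sets on which these constraints hold within $\epsilon$. We prove that the least number of such sets is $\epsilon^{-\rho+o(1)}$ as $\epsilon\to0$, and give a formula for $\rho$ in terms of the Taylor expansions of $F$. Hence $(\rho+o(1))\log_2(1/\epsilon)$ binary variables are necessary and sufficient for such a relaxation. For polynomial $F$, the exponent is rational and our bounds on the number of sets differ by a polylogarithmic factor. It always lies between $r/2$ and $r$, where $r$ is the largest rank of a linear combination of the Hessians. It need not be a multiple of $1/2$: two cubic polynomials in five variables have $\rho=7/3$.

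**Key words:** Global optimization, low rank nonconvexity, multiplicative constraint, piecewise convex relaxation, binary variables, $G$-stable rank.

## 1. Introduction

Many deterministic methods of global optimization replace a nonconvex set by a union of convex sets, and their cost is governed by the number of sets required. For a smooth function of $n$ variables and a tolerance $\epsilon$, a uniform grid uses $O(\epsilon^{-n/2})$ sets. Much work has gone into recognizing structures that allow a smaller exponent.

The best known of these is low rank nonconvexity, in which the problem becomes convex once a few linear forms are fixed (see Konno-Thach-Tuy [14] and Vavasis [18]). The rank in this sense, however, depends on how the problem is written. Kuno-Konno-Irie [15] reduce a linear program with $p$ multiplicative constraints to a problem in $2p$ variables, yet their algorithm subdivides only $p$ angles. Its pieces are bounded by rays, whose directions change from point to point. This raises a general question. Given any system of smooth constraints, and pieces of any shape and orientation, what is the best exponent?

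Answers are known in particular cases. Squares have mixed-integer relaxations of logarithmic size [1], and optimal triangulations of the product of two variables are studied in [3]. Approximation theory gives sharp asymptotics when the curvature is nondegenerate [8, 17]. Its leading constants vanish for everywhere degenerate functions, which are precisely the functions of low rank. In harmonic analysis, surfaces in $\mathbb R^3$ have been covered by overlapping flat parallelograms [9], and invariant theory has been used to bound the measure of a submanifold inside a convex set [7]. As far as we know, the exponent has not been determined for a general system.

In this article we determine it for every $C^\infty$ map $F$ on a box, in any dimension and with any number of components. The relaxations considered approximate the whole graph of $F$, their pieces may overlap, and $F$ is fixed while $\epsilon\to0$. The answer is a number $\rho$ obtained by assigning weights to linear coordinates in the Taylor expansions of $F$. It is a version of Derksen's $G$-stable rank [4] (see also Jiang [12]).

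The lower bound is a volume estimate. The difficulty lies in the upper bound, because a large piece through every point does not yield a small cover when the pieces turn too quickly. We select the pieces by minimizing a strongly convex function on the space of ellipsoids, which forces neighboring pieces to be comparable. This combines the convexity discovered by Kempf and Ness [13] with Hörmander's covering argument for slowly varying metrics [11, Section 1.4].

Section 2 defines $\rho$ and proves the lower bound. Section 3 presents the algorithm, the main theorem and an example with $\rho=7/3$. In Section 4 we compare $\rho$ with the rank of the Hessians. We also show there that a deterministic algorithm choosing convex subproblems adaptively cannot have an exponent below $\rho/4$, or below $\rho$ if each component of $F$ is convex or concave. Section 5 states what remains open.

## 2. Relaxations of the Graph and the Exponent $\rho$

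Let $Q=[0,1]^n$; any other box is reduced to this one by an affine change of variables. Let $F=(F_1,\dots,F_p)$ be of class $C^\infty$ on an open set containing $Q$. Our problem is

$$
[\mathrm P]\quad\left|\begin{array}{ll}\text{minimize}& c^{\mathrm T}x\\ \text{subject to}&(x,\xi,\eta)\in X\\ &\eta=F(\xi),\end{array}\right.
$$

where $X\subset\mathbb R^m\times Q\times\mathbb R^p$ is a polytope of arbitrary size. Let

$$
\Gamma_\epsilon=\{(\xi,\eta)\in Q\times\mathbb R^p\mid \|\eta-F(\xi)\|_\infty\le\epsilon\}.\tag{2.1}
$$

A point of $X$ is an *$\epsilon$-approximate solution* if $(\xi,\eta)\in\Gamma_\epsilon$ and $c^{\mathrm T}x$ does not exceed the optimal value of [P], which is $+\infty$ when [P] is infeasible.

**Remark.** The problem of [15] is the case $F_j(\xi)=\sqrt{\xi_{1j}\xi_{2j}}$, with $\eta_j\le1$ among the linear constraints. By Lemma 3.2 of that paper, $\xi$ can be confined to a box in the open positive orthant, where $F$ is smooth. □

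We call $\Phi$ an *$\epsilon$-relaxation* if $\Gamma_0\subset\Phi\subset\Gamma_\epsilon$. Let $N(\epsilon)$ be the least number of convex sets whose union is an $\epsilon$-relaxation. Let $\beta(\epsilon)$ be the least $b$ for which some convex set $K\subset\mathbb R^{n+p+b}$ makes

$$
\{(\xi,\eta)\mid (\xi,\eta,z)\in K\text{ for some }z\in\{0,1\}^b\}
$$

an $\epsilon$-relaxation. This allows any number of auxiliary continuous variables, since they can be projected out. The following relation is standard (cf. [19]):

$$
\beta(\epsilon)=\lceil\log_2N(\epsilon)\rceil.\tag{2.2}
$$

Indeed, each value of $z$ gives one convex set. Conversely, we can place the given convex sets over distinct vertices of $[0,1]^b$ and take the convex hull.

Fix an integer $D\ge2$. Let $\mathcal G$ be the space of polynomial maps

$$
G(t)=\sum_{2\le|a|\le D}G_at^a,\qquad t\in\mathbb R^n,\quad G_a\in\mathbb R^p,
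$$

in multi-index notation, and let $\operatorname{supp}G=\{a\mid G_a\ne0\}$. For other vectors and for matrices, $|\cdot|$ denotes the Euclidean and the operator norm, and $B$ is the Euclidean unit ball. We give $\mathcal G$ the norm

$$
\|G\|^2=\sum_a\frac{a!}{|a|!}\,|G_a|^2.\tag{2.3}
$$

This is the Frobenius norm of the symmetric coefficient tensors, so $\|G\circ R\|=\|G\|$ for every orthogonal matrix $R$.

For a set $A$ of multi-indices of degrees $2,\dots,D$, and for $G\in\mathcal G$, define

$$
\ell(A)=\min\Big\{\sum_{i=1}^nw_i\ \Big|\ w\ge0,\ \ a^{\mathrm T}w\ge1\text{ for all }a\in A\Big\},\tag{2.4}
$$

$$
\sigma(G)=\min\{\ell(\operatorname{supp}(G\circ g))\mid g\in\mathbb R^{n\times n}\text{ nonsingular}\}.\tag{2.5}
$$

There are finitely many sets $A$. Hence $\sigma$ takes finitely many values, all rational and at most $n/2$. An optimal $w$ in (2.4) lies in $[0,1]^n$. The meaning of $\sigma$ is that $G=O(\epsilon)$ on a parallelotope with side lengths of order $\epsilon^{w_i}$ and volume of order $\epsilon^{\sigma(G)}$.

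Let $J_\xi\in\mathcal G$ be the sum of the terms of degrees $2,\dots,D$ in the Taylor expansion of $t\mapsto F(\xi+t)$. We define

$$
\rho_D=\max_{\xi\in Q}\sigma(J_\xi),\qquad \rho=\lim_{D\to\infty}\rho_D.\tag{2.6}
$$

The sequence $\rho_D$ is nondecreasing. If $F$ is a polynomial map of degree at most $D$, then $\rho=\rho_D$.

**Lemma 2.1.** *The minimum in (2.5) is attained by an orthogonal matrix, and $\sigma$ is lower semicontinuous on $\mathcal G$.*

Proof: Let $g$ and $w$ be optimal, with the coordinates ordered so that $w_1\le\dots\le w_n$. By the Gram-Schmidt process, $R=gT$ is orthogonal for some upper triangular $T$. The $i$th component of $Tt$ involves only $t_i,\dots,t_n$, whose weights are at least $w_i$. Therefore every monomial of $G(Rt)=(G\circ g)(Tt)$ has weight at least one, and $R$ is also optimal.

Consequently $\{G\mid\sigma(G)\le s\}$ is the union, over the finitely many $A$ with $\ell(A)\le s$, of the sets

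$$
\{H\circ R\mid \operatorname{supp}H\subset A,\ R\text{ orthogonal}\}.
$$

These sets are closed because the orthogonal group is compact. □

The next lemma shows that coordinates depending on $\epsilon$ cannot improve the order of the volume.

**Lemma 2.2.** *Let $\mathcal K\subset\mathcal G$ be compact, with $\sigma\ge s\ge0$ on $\mathcal K$. There is a constant $C$ such that $|\det g|\le C\delta^s$ whenever $G\in\mathcal K$, $\delta>0$, $|g|\le1$ and $\|G\circ g\|\le\delta$.*

Proof: We may enlarge $\mathcal K$ so that it is invariant under orthogonal substitutions. Put $A_\gamma(G)=\{a\mid |G_a|\ge\gamma\}$. We claim that some $\gamma>0$ satisfies

$$
\ell(A_\gamma(G))\ge s\quad\text{for all }G\in\mathcal K.\tag{2.7}
$$

Otherwise there are $G^k\in\mathcal K$ with $\ell(A_{1/k}(G^k))<s$. Along a subsequence, $A_{1/k}(G^k)$ is a fixed set $A$ and $G^k$ converges to some $G\in\mathcal K$. Then $\operatorname{supp}G\subset A$, so $\sigma(G)<s$, a contradiction.

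We may suppose that $g$ is nonsingular. By the singular value decomposition and the invariance of $\mathcal K$ and of the norm, we may further suppose that $g=\operatorname{diag}(e^{-\tau_1},\dots,e^{-\tau_n})$ with $\tau\ge0$. For $a\in A_\gamma(G)$, (2.3) gives $\gamma e^{-a^{\mathrm T}\tau}\le\sqrt{D!}\,\delta$, that is,

$$
a^{\mathrm T}\tau\ge\nu\equiv\log\frac{\gamma}{\sqrt{D!}\,\delta}.
$$

If $\nu>0$, then $\tau/\nu$ is feasible in (2.4), and (2.7) yields $\sum_i\tau_i\ge s\nu$. If $\nu\le0$, this inequality is trivial. Hence $\det g\le e^{-s\nu}$, as required. □

Fix a closed cube $Q^+$ in the domain of $F$ that contains $Q$ in its interior. From now on, $C$ denotes positive constants depending only on $F$, $Q^+$ and $D$. To treat polynomial and smooth maps together, we set for $0<\epsilon\le1$

$$
h=\begin{cases}1&\text{if $F$ is a polynomial map of degree at most }D\\ \epsilon^{1/(D+1)}&\text{otherwise.}\end{cases}\tag{2.8}
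$$

In either case, the derivatives of $F$ of order $D+1$ are bounded on $Q^+$ by $C\epsilon/h^{D+1}$.

**Lemma 2.3.** *For $0<\epsilon\le1$, we have $N(\epsilon)\ge C^{-1}h^n\epsilon^{-\rho_D}$.*

Proof: By Lemma 2.1, the set of $\xi\in Q$ with $\sigma(J_\xi)=\rho_D$ is relatively open. It therefore contains a closed cube $Q_0$ of some side $\alpha\le1/\sqrt n$. Let $Q_1\subset Q_0$ be a cube of side $\alpha h$.

Let $K\subset\Gamma_\epsilon$ be convex, and let $Y$ be the part in $Q_1$ of its projection on the $\xi$-space. Suppose that $Y$ has positive volume. Being convex, it contains a simplex of volume at least $C^{-1}\operatorname{vol}Y$. Choose a point of $K$ over each vertex of this simplex. The convex hull of these points lies in $K$ and is the graph of an affine map $\Lambda$. Hence $\|F-\Lambda\|_\infty\le\epsilon$ on the simplex.

The simplex contains an ellipsoid $\xi+gB$ with $|\det g|\ge C^{-1}\operatorname{vol}Y$. Since this ellipsoid lies in $Q_1$, we have $|g|\le h$. By Taylor's theorem, the polynomial map

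$$
t\mapsto F(\xi)+F'(\xi)gt+J_\xi(gt)-\Lambda(\xi+gt)
$$

is bounded by $C\epsilon$ on $B$. Its coefficients are then bounded by $C\epsilon$, so $\|J_\xi\circ g\|\le C\epsilon$. Lemma 2.2 with $\mathcal K=\{J_\zeta\mid\zeta\in Q_0\}$ now gives $\operatorname{vol}Y\le C\epsilon^{\rho_D}$.

The sets $Y$ arising from an $\epsilon$-relaxation cover $Q_1$, whose volume is $\alpha^nh^n$. The assertion follows. □

## 3. Covering Algorithm for the Graph

At each point of $Q$, definition (2.5) supplies a piece with volume of the right order. That piece is far from unique. For $F=\xi_1\xi_2$, for instance, every rectangle of area $\epsilon$ parallel to the axes will do. We need a choice that is consistent between nearby points, including the points where $\sigma(J_\xi)$ jumps.

### 3.1. Selection of Ellipsoids

Let $\mathcal P$ be the set of positive definite $n\times n$ matrices, and identify $P=gg^{\mathrm T}$ with the ellipsoid $gB$. We use the distance

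$$
d(P,P')=\Big(\sum_{i=1}^n\log^2\mu_i\Big)^{1/2},
$$

where the $\mu_i$ are the eigenvalues of $P^{-1}P'$. We need two standard facts [2, Chapter 6]. First, any $P\neq P'$ are joined by a geodesic

$$
P(s)=g\operatorname{diag}(e^{s\omega_1},\dots,e^{s\omega_n})g^{\mathrm T},\qquad|\omega|=1,\tag{3.1}
$$

with $P(0)=P$ and $P(d(P,P'))=P'$. Second, $d(P(s),I)^2-s^2$ is convex in $s$ along every such geodesic. This is the semi-parallelogram law.

Let $L=\log(1/\epsilon)\ge1$. For $\xi\in Q^+$, define

$$
\Psi_\xi(P)=\frac{\|J_\xi\circ g\|^2}{\epsilon^2}+\frac{\operatorname{tr}P}{h^2}-\log\det P+\frac{d(P,I)^2}{L^2},\qquad P=gg^{\mathrm T}.\tag{3.2}
$$

By orthogonal invariance, the first term does not depend on the choice of $g$. The first two terms limit the error and the diameter, and the third rewards volume. The fourth makes the minimizer stable while costing only a constant factor in volume.

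Along (3.1), the first two terms are sums of exponentials in $s$ with nonnegative coefficients, and the third is affine. Hence $\Psi_\xi(P(s))-s^2/L^2$ is convex. Moreover $\Psi_\xi(P)\ge d(P,I)^2/L^2$, because $\operatorname{tr}P\ge\log\det P$ and $h\le1$. It follows that $\Psi_\xi$ has a unique minimizer $P_\xi$, and

$$
\Psi_\xi(P)\ge\Psi_\xi(P_\xi)+d(P,P_\xi)^2/L^2\quad\text{for all }P\in\mathcal P.\tag{3.3}
$$

Let $g_\xi=P_\xi^{1/2}$ and $E_\xi=g_\xi B$.

**Lemma 3.1.** *For every $\xi\in Q$,*

$$
\det g_\xi\ge C^{-1}h^n\epsilon^{\rho_D},\qquad \|J_\xi\circ g_\xi\|\le C\epsilon,\qquad |g_\xi|\le Ch.\tag{3.4}
$$

Proof: Take an orthogonal $R$ and weights $w\in[0,1]^n$ attaining $\sigma(J_\xi)$, and put

$$
g=hR\operatorname{diag}(\epsilon^{w_1},\dots,\epsilon^{w_n}).
$$

The coefficients of $J_\xi\circ R$ are uniformly bounded, so $\|J_\xi\circ g\|\le C\epsilon$. Also $\operatorname{tr}(gg^{\mathrm T})\le nh^2$ and $d(gg^{\mathrm T},I)\le4\sqrt n\,L$. Since the first, second and fourth terms of (3.2) are nonnegative,

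$$
-\log\det P_\xi\le\Psi_\xi(P_\xi)\le\Psi_\xi(gg^{\mathrm T})\le2\rho_DL+2n\log(1/h)+C.\tag{3.5}
$$

This proves the first inequality.

Let $f_k$ be the squared norm of the part of degree $k$ of $J_\xi\circ g_\xi$. The derivative of $\Psi_\xi(e^sP_\xi)$ vanishes at $s=0$, which means

$$
\sum_{k=2}^D\frac{kf_k}{\epsilon^2}+\frac{\operatorname{tr}P_\xi}{h^2}=n-\frac{2\log\det P_\xi}{L^2}.
$$

By (3.5), the right-hand side is at most $C$. The other two inequalities follow. □

**Lemma 3.2.** *There is a constant $\kappa\in(0,1]$ with the following property. Let $\theta=\kappa/L^2$, and let $\epsilon$ be sufficiently small. If $\xi\in Q$ and $\zeta\in\xi+\theta E_\xi$, then $\zeta\in Q^+$ and*

$$
E_\zeta\subset2E_\xi,\qquad E_\xi\subset2E_\zeta.\tag{3.6}
$$

Proof: Since $\theta|g_\xi|\le C/L^2$, the set $\xi+\theta E_\xi$ lies in $Q^+$ for small $\epsilon$. Consider

$$
\varphi(t)=F(\xi+g_\xi t)/\epsilon,\qquad t\in\theta B.
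$$

By (3.4), its derivatives of orders $2,\dots,D$ at the origin are bounded by $C$. By (3.4) and (2.8), its derivatives of order $D+1$ are bounded by $C$ on $\theta B$. Taylor's theorem shows that the derivatives of orders $2,\dots,D$ vary by at most $C\theta$ on $\theta B$. In other words,

$$
\|J_\zeta\circ g_\xi-J_\xi\circ g_\xi\|\le C\theta\epsilon.\tag{3.7}
$$

Every $P$ with $d(P,P_\xi)\le1$ has the form

$$
P=(g_\xi M)(g_\xi M)^{\mathrm T},\qquad |M|\le\sqrt e,\quad |M^{-1}|\le\sqrt e.\tag{3.8}
$$

Substitution by such an $M$ increases norms in $\mathcal G$ by at most a constant factor. Only the first term of (3.2) depends on $\xi$, so (3.4) and (3.7) give

$$
|\Psi_\zeta(P)-\Psi_\xi(P)|\le C_1\theta\quad\text{whenever }d(P,P_\xi)\le1,
$$

with $C_1$ independent of $\kappa$. Choose $\kappa<1/(2C_1)$. For $d(P,P_\xi)=1$, we obtain from (3.3) that

$$
\Psi_\zeta(P)\ge\Psi_\zeta(P_\xi)+1/L^2-2C_1\theta>\Psi_\zeta(P_\xi).
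$$

On the other hand, convexity gives $\Psi_\zeta\le\Psi_\zeta(P_\xi)$ on the geodesic segment from $P_\xi$ to the minimizer $P_\zeta$. Hence $d(P_\zeta,P_\xi)<1$. Thus $P_\zeta$ has the form (3.8), and (3.6) follows from $\sqrt e<2$. □

### 3.2. Algorithm

By (3.4), the least singular value of $g_\xi$ is at least $C^{-1}h\epsilon^{n/2}$. For small $\epsilon$ we therefore have

$$
\epsilon^{n+1}B\subset\theta E_\xi\quad\text{for all }\xi\in Q.\tag{3.9}
$$

Hence it is enough to cover a finite grid.

**Algorithm EC** (ellipsoidal covering)

**Step 0.** Let $Z\subset Q$ be a finite grid such that every point of $Q$ is within distance $\epsilon^{n+1}$ of $Z$. Let $k=1$.

**Step 1.** If $Z=\emptyset$, stop and return the best solution recorded; if none was recorded, report that [P] is infeasible. Otherwise select any $\xi^k\in Z$.

**Step 2.** Minimize $\Psi_{\xi^k}$, and let $g_k=g_{\xi^k}$ and $E_k=g_kB$. Delete from $Z$ all points of $\xi^k+\theta E_k$.

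**Step 3.** Define the polytope

$$
\Phi_k=\left\{(\xi,\eta)\in Q\times\mathbb R^p\ \middle|\ \begin{array}{l}\|g_k^{-1}(\xi-\xi^k)\|_\infty\le2\theta\\ \|\eta-F(\xi^k)-F'(\xi^k)(\xi-\xi^k)\|_\infty\le\epsilon/2\end{array}\right\},
$$

and solve the linear program

$$
[\overline{\mathrm P}_k]\quad\text{minimize}\{c^{\mathrm T}x\mid(x,\xi,\eta)\in X,\ (\xi,\eta)\in\Phi_k\}.
$$

Record an optimal solution if there is one.

**Step 4.** Increase $k$ by one and go to Step 1. □

Our measure of cost is the number of linear programs. The construction of the $\Phi_k$, which we describe in exact real arithmetic, involves neither $X$ nor $c$.

**Lemma 3.3.** *For sufficiently small $\epsilon$, Algorithm EC generates at most $CL^{2n}h^{-n}\epsilon^{-\rho_D}$ polytopes, and their union is an $\epsilon$-relaxation.*

Proof: We first show that the ellipsoids $\xi^k+(\theta/5)E_k$ are pairwise disjoint. Suppose that those with indices $i<k$ share a point $\zeta$. Lemma 3.2 gives $E_k\subset2E_\zeta\subset4E_i$, so

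$$
\xi^k\in\xi^i+(\theta/5)E_i+(\theta/5)E_k\subset\xi^i+\theta E_i.
$$

Then $\xi^k$ was deleted in iteration $i$, a contradiction. These ellipsoids lie in $Q^+$, and each has volume at least $C^{-1}\theta^nh^n\epsilon^{\rho_D}$. The bound on their number follows.

Next let $\xi=\xi^k+g_kt\in Q$ with $\|t\|_\infty\le2\theta$. By (3.4), (2.8) and Taylor's theorem,

$$
\|F(\xi)-F(\xi^k)-F'(\xi^k)(\xi-\xi^k)\|_\infty\le C\theta^2\epsilon\le\epsilon/2\tag{3.10}
$$

for small $\epsilon$. Hence $\Phi_k\subset\Gamma_\epsilon$.

Finally, every grid point lies in some $\xi^k+\theta E_k$. By (3.9), every $\xi\in Q$ then lies in some $\xi^k+2\theta E_k$, and (3.10) shows that $(\xi,F(\xi))\in\Phi_k$. □

We have now reached the main result.

**Theorem 3.4.** *Let $F$ be a fixed map of class $C^\infty$ on a neighborhood of $Q$, and let $\rho$ be given by (2.6).*

*(a) As $\epsilon\to0$,*

$$
N(\epsilon)=\epsilon^{-\rho+o(1)},\qquad\beta(\epsilon)=(\rho+o(1))\log_2(1/\epsilon).
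$$

*(b) If $F$ is a polynomial map, then $\rho$ is rational, and for all sufficiently small $\epsilon$,*

$$
C^{-1}\epsilon^{-\rho}\le N(\epsilon)\le C\epsilon^{-\rho}\log^{2n}(1/\epsilon).
$$

*In particular, $\beta(\epsilon)=\rho\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$.*

*(c) Given $\delta>0$, take $D>n/\delta$ with $D\ge2$. For all sufficiently small $\epsilon$, Algorithm EC finds an $\epsilon$-approximate solution of [P], or correctly reports infeasibility, after $O(\epsilon^{-\rho-\delta})$ linear programs. This bound is independent of $X$ and $c$.*

Proof: For every $D$, Lemmas 2.3 and 3.3 give

$$
\rho_D-\frac n{D+1}\le\liminf_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)}\le\rho_D+\frac n{D+1}.
$$

Letting $D\to\infty$ and using (2.2), we obtain (a). For (b), take $D\ge\max\{2,\deg F\}$, so that $h=1$ and $\rho_D=\rho$ in the same two lemmas. For (c), note that the algorithm minimizes $c^{\mathrm T}x$ with the graph of $F$ replaced by an $\epsilon$-relaxation, and apply the count in Lemma 3.3. □

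### 3.3. An Example with Exponent 7/3

The usual subdivision of a variable uses intervals of length $\epsilon$ or $\sqrt\epsilon$, and so leads to exponents that are multiples of $1/2$. The following example shows that the true exponent can be of another kind. For $u\in\mathbb R^3$ and $v\in\mathbb R^2$, let

$$
S(u)=\begin{pmatrix}u_1&u_2\\u_2&u_3\end{pmatrix},\qquad F(u,v)=S(u)\big(v+\det S(u)\,e_1\big),\tag{3.11}
$$

where $e_1=(1,0)^{\mathrm T}$. Explicitly,

$$
F_1=u_1(v_1+u_1u_3-u_2^2)+u_2v_2,\qquad F_2=u_2(v_1+u_1u_3-u_2^2)+u_3v_2.
$$

**Theorem 3.5.** *The map (3.11) has $\rho=7/3$.*

Proof: Expand $F(u+s,v+t)$ in the increments $(s,t)$. Let $\phi(s)=u_3s_1-2u_2s_2+u_1s_3$ be the linear part of $\det S(u+s)$. The terms of degree at least two are

$$
S(s)t+\phi(s)S(s)e_1+\det S(s)\,S(u)e_1+\det S(s)\,S(s)e_1.
$$

Since $\det S(s)\,I=S(s)\operatorname{adj}S(s)$, this sum equals $F(s,t')$, where

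$$
t'=t+\phi(s)e_1+\operatorname{adj}S(s)\,S(u)e_1.\tag{3.12}
$$

The substitution $(s,t)\mapsto(s,t')$ is linear and nonsingular. Hence $\sigma(J_{(u,v)})=\sigma(F)$ at every point. Giving weight $1/3$ to each $u_i$ and $2/3$ to each $v_i$ shows that $\sigma(F)\le7/3$.

For the converse, let $H_\lambda$ be the Hessian of $\lambda^{\mathrm T}F$ at the origin. It is the Hessian of

$$
v_1(\lambda_1u_1+\lambda_2u_2)+v_2(\lambda_1u_2+\lambda_2u_3).
$$

For $\lambda\ne0$, its kernel is spanned by $(\lambda_2^2,-\lambda_1\lambda_2,\lambda_1^2,0,0)$. These kernels together span the three-dimensional subspace $U=\{v=0\}$.

Take any basis of $\mathbb R^5$ with feasible weights $w_1\le\dots\le w_5$, and let $V_i$ be the span of its first $i$ vectors. Suppose that $w_i+w_{6-i}<1$ for some $i\le3$. Then $H_\lambda V_i$ is orthogonal to $V_{6-i}$, so it has dimension at most $i-1$. Therefore $V_i$ contains the kernel of $H_\lambda$ for every $\lambda\ne0$. This forces $i=3$ and $V_3=U$.

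We thus have $w_1+w_5\ge1$ and $w_2+w_4\ge1$. If $\sum_iw_i<7/3$, then $w_3<1/3$, and so $V_3=U$. Moreover, every monomial of degree at most three in the first three coordinates has weight below one, so $F$ vanishes on $V_3$. But $F(u,0)$ is not identically zero, a contradiction. □

At each point, the Hessians of (3.11) are linearly equivalent to those of the bilinear map $S(u)v$. That map has $\rho=2$, by the same argument and the weights $0$ for $u$ and $1$ for $v$. Higher derivatives are therefore indispensable in (2.6).

The directions of weight $1/3$ form the subspace $t'=0$. By (3.12), it is annihilated by the form $dv_2+u_2\,du_1-u_1\,du_2$, whose exterior derivative does not vanish on it. Thus these directions are not the tangent spaces of the level sets of any smooth parameterization, linear or nonlinear.

## 4. Hessian Rank and Adaptive Algorithms

Although the Hessians at a point do not give $\rho$ exactly, their rank determines it within a factor of two. Let

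$$
H(\xi,\lambda)=\sum_{j=1}^p\lambda_j\nabla^2F_j(\xi),\qquad r=\max\{\operatorname{rank}H(\xi,\lambda)\mid\xi\in Q,\ \lambda\in\mathbb R^p\}.
$$

The next proof uses two classical arguments, the flatness of the fibers of a degenerate gradient map [10] and Flanders' argument on matrices of maximal rank [5].

**Theorem 4.1.** *For $F$ as in Theorem 3.4, we have $r/2\le\rho\le r$. If $p=1$, or if each $F_j$ is convex or concave on $Q$, then $\rho=r/2$.*

Proof: Suppose that $H(\xi,\lambda)$ has rank $r$. In any linear coordinates it has $r$ nonzero entries in distinct rows and columns. Each such entry $(i,j)$ impos $w_i+w_j\ge1$. Summing gives $2\sum_iw_i\ge r$, and hence $\rho\ge r/2$.

For the upper bounds, let $r(\xi)=\max_\lambda\operatorname{rank}H(\xi,\lambda)$. This integer-valued function is lower semicontinuous, so it is locally constant on a dense open subset of the interior of $Q$. By Lemma 2.1, it suffices to bound $\sigma(J_{\xi^0})$, for each $D$, at points $\xi^0$ of this subset.

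Choose $\lambda^0$ attaining $r_0=r(\xi^0)$. Near $\xi^0$, the gradient map of $(\lambda^0)^{\mathrm T}F$ has constant rank $r_0$. Its image is locally a manifold, whose tangent space at the image of $\xi$ is the orthogonal complement of $\ker H(\xi,\lambda^0)$. This kernel is therefore constant along each local fiber. It is also the tangent space of the fiber. Hence the fiber through $\xi^0$ is locally $\xi^0+V$, where $V=\ker H(\xi^0,\lambda^0)$.

At a point $\xi$ of this fiber, write $H(\xi,\lambda^0+s\lambda)$ in blocks according to $V^\perp\oplus V$. Its rank is at most $r_0$, so the Schur complement of the first block vanishes for small $s$. That complement is $s$ times the $V\times V$ block of $H(\xi,\lambda)$, plus $O(s^2)$. Hence this block is zero for every $\lambda$, and $F$ is affine on $\xi^0+V$ near $\xi^0$.

Give weight $0$ to a basis of $V$ and weight $1$ to a basis of $V^\perp$. Every monomial of $J_{\xi^0}$ contains a coordinate of the latter kind, so $\sigma(J_{\xi^0})\le r_0\le r$.

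If $p=1$, we may take $\lambda^0=1$. If each $F_j$ is convex or concave, we may take $\lambda_j^0=\pm1$ so that $\lambda_j^0F_j$ is convex. In both cases $\ker H(\xi,\lambda^0)$ is the common kernel of all the Hessians, and so $F'$ is constant on the fiber. Every monomial of $J_{\xi^0}$ then has degree at least two in the coordinates of $V^\perp$. We can give these weight $1/2$, which proves $\rho\le r/2$. □

For the multiplicative constraints of [15], the functions $\sqrt{\xi_{1j}\xi_{2j}}$ are concave and $r=p$. The kernels in the above proof are spanned by the rays along which that paper subdivides. Theorems 3.4 and 4.1 show that the best exponent of any relaxation of this graph is $p/2$, whereas a uniform grid has exponent $p$.

**Remark.** For quadratic $F$, (2.4) is a fractional vertex cover problem and has a half-integral optimal solution. Let $U$ and $V$ be spanned by the basis vectors of weight $0$ and of weight at most $1/2$, respectively. We see that $2\rho$ is the least value of $\operatorname{codim}U+\operatorname{codim}V$ over subspaces $U\subset V$ that are orthogonal with respect to every Hessian. The inclusion may be dropped by passing to $U\cap V$ and $U+V$. Thus $2\rho$ is the noncommutative rank of the span of the Hessians [6]. A connection between that rank and the $G$-stable rank appears in [4]. □

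An algorithm for a particular instance of [P] need not approximate the whole graph. Our last result limits what it can save. By a *convex subproblem* we mean the minimization of a continuous convex function over $X\cap K$, where the function and the closed convex set $K$ are chosen by the algorithm. The answer is a minimizer, or the statement that $X\cap K=\emptyset$.

**Theorem 4.2.** *Consider a deterministic algorithm that accesses $X$ only through convex subproblems. Suppose that it distinguishes feasible instances of [P] from those in which no point of $X$ has $(\xi,\eta)\in\Gamma_\epsilon$. Then it needs $\Omega(\epsilon^{-\rho/4})$ subproblems in the worst case. If each $F_j$ is convex or concave, it needs $\Omega(\epsilon^{-\rho})$.*

Proof: We may assume $\rho>0$. Let $q$ be the largest number of positive eigenvalues of any $H(\xi,\lambda)$. Since $\lambda$ can be negated, Theorem 4.1 gives $q\ge r/2\ge\rho/2$. In the convex or concave case, $q=r=2\rho$. It therefore suffices to prove the bound $\Omega(\epsilon^{-q/2})$.

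There are $\mu>0$, a vector $\lambda$ with $\|\lambda\|_1=1$ and a $q$-dimensional disk $\Delta\subset Q$ such that the Hessian of $\varphi=\lambda^{\mathrm T}F|_\Delta$ is at least $\mu I$. Choose $k=\Omega(\epsilon^{-q/2})$ points $\xi^i\in\Delta$ at mutual distances at least $4\sqrt{\epsilon/\mu}$, and let $z^i=(\xi^i,F(\xi^i))$. With no $x$-variables, define

$$
X_0=\operatorname{conv}\{(z^i+z^j)/2\mid i\ne j\},\qquad X_i=\operatorname{conv}(X_0\cup\{z^i\}).
$$

By strong convexity, $X_0$ lies in the convex set $\{(\xi,\eta)\mid\xi\in\Delta,\ \lambda^{\mathrm T}\eta\ge\varphi(\xi)+2\epsilon\}$, which misses $\Gamma_\epsilon$. Each $X_i$ with $i\ge1$ gives a feasible instance.

A convex set disjoint from $X_0$ meets at most one $X_i$. Otherwise it contains points $sz^i+(1-s)y$ and $tz^j+(1-t)y'$ with $i\ne j$, $s,t\in(0,1]$ and $y,y'\in X_0$. Their combination with coefficients $t/(s+t)$ and $s/(s+t)$ belongs to $X_0$, a contradiction.

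Run the algorithm on $X_0$. In each subproblem, the points of $K$ strictly better than the answer form a convex set disjoint from $X_0$; if $X_0\cap K$ is empty, we take $K$ itself. Hence each answer is also correct for all but at most one $X_i$. With fewer than $k$ subproblems, some $X_i$ cannot be distinguished from $X_0$. □

## 5. Concluding Remark

For a fixed smooth system on a box, $\rho$ is the exact exponent of piecewise convex relaxation of its graph. In this sense $2\rho$ may be regarded as its rank of nonconvexity. This rank agrees with the Hessian rank for a single constraint and for the multiplicative constraints of [15], but in general it need not be an integer.

Several questions are left open. We do not know whether the logarithmic factor in Theorem 3.4(b) can be removed, and we have not controlled the dependence of the constants on $n$ and $F$. The lower bound on $\beta(\epsilon)$ concerns binary variables and is not proved for general integer variables. An inequality $F_j(\xi)\le0$ can be written in the form [P], so our upper bounds apply to it, but a relaxation that keeps its convex part exactly may need fewer pieces. Finally, for adaptive algorithms we have determined the exponent only when every component is convex or concave. In the remaining cases we know only that it lies between $\rho/4$ and $\rho$.

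## References

[1] Beach, B., R. Hildebrand and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *Journal of Global Optimization* **84** (2022) 869–912.

[2] Bhatia, R., *Positive Definite Matrices* (Princeton University Press, Princeton, 2007).

[3] Burlacu, R., L. Hager and R. Hildebrand, "Optimal triangulations for piecewise linear approximations of non-convex variable products," arXiv:2604.04026 (2026).

[4] Derksen, H., "The G-stable rank for tensors and the cap set problem," *Algebra & Number Theory* **16** (2022) 1071–1097.

[5] Flanders, H., "On spaces of linear transformations with bounded rank," *Journal of the London Mathematical Society* **37** (1962) 10–16.

[6] Fortin, M. and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Séminaire Lotharingien de Combinatoire* **52** (2004) Article B52f.

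[7] Gressman, P.T., "On the Oberlin affine curvature condition," *Duke Mathematical Journal* **168** (2019) 2075–2126.

[8] Gruber, P.M., "Asymptotic estimates for best and stepwise approximation of convex bodies I," *Forum Mathematicum* **5** (1993) 281–297.

[9] Guth, L., D. Maldague and C. Oh, "$l^2$ decoupling theorem for surfaces in $\mathbb R^3$," preprint (2024).

[10] Hartman, P. and L. Nirenberg, "On spherical image maps whose Jacobians do not change sign," *American Journal of Mathematics* **81** (1959) 901–920.

[11] Hörmander, L., *The Analysis of Linear Partial Differential Operators I* (Springer, Berlin, 1983).

[12] Jiang, Z., "G-stable rank of symmetric tensors and log canonical threshold," preprint (2022).

[13] Kempf, G. and L. Ness, "The length of vectors in representation spaces," in: *Algebraic Geometry*, Lecture Notes in Mathematics **732** (Springer, Berlin, 1979) pp. 233–243.

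[14] Konno, H., P.T. Thach and H. Tuy, *Optimization on Low Rank Nonconvex Structures* (Kluwer Academic Publishers, Dordrecht, 1997).

[15] Kuno, T., H. Konno and A. Irie, "A deterministic approach to linear programs with several additional multiplicative constraints," ISE-TR-97-144, Institute of Information Sciences and Electronics, University of Tsukuba (Ibaraki, 1997).

[16] Lubin, M., J.P. Vielma and I. Zadik, "Mixed-integer convex representability," *Mathematics of Operations Research* **47** (2022) 720–749.

[17] Mirebeau, J.-M., "Optimal meshes for finite elements of arbitrary order," *Constructive Approximation* **32** (2010) 339–383.

[18] Vavasis, S.A., "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming* **57** (1992) 279–311.

[19] Vielma, J.P. and G.L. Nemhauser, "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints," *Mathematical Programming* **128** (2011) 49–72.
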